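# Limits of low rank approximation based on QR with 2D tournament pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beaupère and Grigori proposed QRTP, a tournament that selects $k$ columns of a matrix $A$ distributed on a $P_r\times P_c$ grid, and stated that it is rank revealing. This statement is false, and we determine what holds in its place. With strong rank revealing QR at the nodes, the $i$th singular value of the selected columns is at least a multiple of $\sigma_{P_r(i-1)+1}(A)$, and the error is at most a multiple of $\sigma_2(A)$. For $k,P_r\ge2$ and sufficiently wide blocks, neither index can be improved by any algorithm that chooses among columns nominated by individual blocks, even a randomized one.

For positive semidefinite matrices and $k\ge2$ we characterize the rank revealing reduction trees, under a mild condition on the block sizes. With equal consecutive blocks, the row-first strategy is rank revealing exactly when $P_r$ divides $P_c$, and the column-first strategy only when $P_r=1$.

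The failure also occurs on contiguous submatrices of a large Fourier matrix, cut into blocks of $k$ rows. In exact arithmetic and as $k\to\infty$, a positive fraction of their dominant singular values is underestimated exponentially if and only if the limiting ratio of $k$ to the numerical rank, assumed larger than 1, is below $\pi/(2P_r\arcsin(1/P_r))$.

## 1 Introduction

We study how well a matrix is approximated by $k$ of its columns when the processors that select them see only part of each column. Let $A$ be an $m\times n$ matrix, and let the permutation $\Pi$ move a set $S$ of $k$ columns to the front. The factorization

$$A\Pi=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\begin{bmatrix}R_{11}&R_{12}\\&R_{22}\end{bmatrix},\tag{1}$$

with $R_{11}$ of order $k$, gives the approximation $Q_1Q_1^*A$, whose error is $\|R_{22}\|$. A selection method is *rank revealing* on a class of matrices if

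$$\sigma_i(A)\le\Psi\,\sigma_i(R_{11}),\qquad\sigma_j(R_{22})\le\Psi\,\sigma_{k+j}(A)\tag{2}$$

for $1\le i\le k$ and $1\le j\le n-k$, where $\Psi$ does not depend on the entries of $A$.

QR with column pivoting (QRCP) [8] satisfies (2) with $\Psi$ exponential in $k$, and strong rank revealing QR (strong RRQR) [13] with a polynomial $\Psi$. For a matrix partitioned into blocks of columns, Demmel, Grigori, Gu and Xiang [10] obtain (2) with few messages, by applying strong RRQR along a reduction tree. Beaupère and Grigori [5] extend this tournament to blocks of rows, and combine the two versions into QRTP. They state that QRTP satisfies (2). They also deduce that reducing the rows first gives a better bound than reducing the columns first, and they leave other trees unexplored. QRTP has since been used for tensor compression [4].

A $4\times3$ example, given in section 3, shows that QRTP does not satisfy (2) for any $\Psi$. In this paper we determine how much of (2) can be recovered. We write $p=P_r$, and assume strong RRQR at the nodes in the first two results.

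1. **General matrices.** Every reduction tree gives
$$\sigma_{p(i-1)+1}(A)\le\Phi\,\sigma_i(R_{11}),\qquad\|R_{22}\|\le\Phi\,\sigma_2(A),\tag{3}$$
with an explicit $\Phi$ (Theorem 2). For $k,p\ge2$ and wide enough blocks, both indices are optimal, whatever rule the blocks use to nominate their columns (Theorem 3).

2. **Positive semidefinite matrices.** Let $k\ge2$, and suppose that a row block and a column block share either no index or at least $k$ indices. A tree is then rank revealing on semidefinite matrices of rank at least $k$ if and only if every node $I\times J$ that meets the diagonal has $J\subseteq I$ (Theorems 4 and 5). On a square grid with equal blocks and $p\ge2$, the row-first strategy satisfies (2), while the column-first strategy has no finite bound.

3. **Fourier matrices.** For contiguous Fourier submatrices cut into $p$ blocks of $k$ rows, we find the asymptotic number of singular values that $R_{11}$ reveals up to subexponential factors, in exact arithmetic (Theorem 6). To reveal almost all the dominant ones, $k$ must exceed the numerical rank by a factor that is $3/2$ for $p=2$ and tends to $\pi/2$ as $p$ grows. If the numerical rank is $0.93k$, then $\|R_{22}\|/\|A\|\to1$, although $\sigma_{k+1}(A)/\|A\|$ is exponentially small.

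We know of no published correction to [5]. The bounds of [10] for column partitions are not affected. Neither are those of Grigori and Xue [12], who select columns from a sketch that combines all the rows. The closest lower bounds for distributed column selection that we know of [2, 7] concern processors that own entire columns. The conditioning of Fourier submatrices is studied in [3, 18]. Our section 5 builds on the observation of Bos et al. [6] that QRCP on a Vandermonde matrix selects approximate Fekete points.

Section 2 defines the tournaments. Sections 3, 4 and 5 prove the three results in the order above, and section 6 concludes.

## 2 Notation and tournament pivoting on general reduction trees

In this section we fix the notation and state the properties of strong RRQR that we use.

### 2.1 Notation

- Matrices are real, except in section 5. The adjoint is $A^*$, the pseudoinverse is $A^+$, the spectral norm is $\|A\|$, and the identity is $\mathcal I$.
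- $A[I,J]$ is the submatrix with rows $I$ and columns $J$.
- Singular values are in decreasing order and are padded with zeros.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite.
- $C=A[:,S]$. The singular values of $R_{11}$ and $R_{22}$ are those of $C$ and $A-CC^+A$. We take this as the definition if $C$ is rank deficient.

We use the Cauchy–Schwarz inequality in the following form. For $t\ge0$,

$$b=Yx+\sqrt t\,e\quad\Longrightarrow\quad bb^*\preceq(\|x\|^2+\|e\|^2)(YY^*+t\mathcal I).\tag{4}$$

### 2.2 Reduction trees

The rows are partitioned into $I_1,\dots,I_p$ and the columns into $J_1,\dots,J_{P_c}$. All these sets have at least $k$ elements.

Each node $v$ of a *reduction tree* is a rectangle $I(v)\times J(v)$. The root is the whole matrix and the leaves are the blocks $I_a\times J_b$. The children of a node partition either its rows or its columns, so two nodes are nested or disjoint. We denote the depth by $D$. A tree is *row-first* if every full block column is a node, and *column-first* if every full block row is a node.

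The *candidates* of a leaf are all its columns. The candidates of any other node are the winners of its children. Node $v$ chooses a set $S_v$ of $k$ *winners* among its candidates, and the winners of the root form $S$. We put

$$C_v=A[I(v),S_v],\qquad s_v=\sigma_k(C_v),\qquad s=\sigma_k(C).$$

### 2.3 Background on strong RRQR

Fix $f\ge1$ and let $g=f\sqrt k$. A tournament is *admissible* if, at every node $v$, every candidate $j$ can be written as

$$A[I(v),j]=C_vx+s_ve,\qquad C_v^*e=0,\qquad\|x\|^2+\|e\|^2\le g^2.\tag{5}$$

For $s_v>0$ this is condition (7) of [5], which strong RRQR with parameter $f$ guarantees [13, 10]. If the candidates have rank $r<k$, then (5) holds as soon as $S_v$ contains $r$ candidates of maximal volume.

**Theorem 1** (Theorem 2.4 in [10], after [13]). *Suppose that $s>0$ and that every column of $A$ equals $Cx+se$ for some $x,e$ with $C^*e=0$ and $\|x\|^2+\|e\|^2\le F^2$. Then (2) holds with $\Psi=\sqrt{1+F^2(n-k)}$.*

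The next lemma is a form of an estimate in [10].

**Lemma 1.** *In an admissible tournament, any set $U$ of $k$ candidates of $v$ satisfies $\sigma_k(A[I(v),U])\le\sqrt k\,g\,s_v$. In particular, $s_u\le\sqrt k\,g\,s_v$ for every child $u$ of $v$.*

*Proof.* By (5), $A[I(v),U]=C_vY+s_vE$, where $C_v^*E=0$ and $\|Y\|_F^2+\|E\|_F^2\le kg^2$. Choose a unit vector $z$ such that $Yz$ is orthogonal to the first $k-1$ right singular vectors of $C_v$. Then

$$\|A[I(v),U]z\|^2=s_v^2(\|Yz\|^2+\|Ez\|^2)\le kg^2s_v^2.$$

The second claim follows because $C_u$ consists of rows of $A[I(v),S_u]$. □

## 3 Tournament pivoting for general matrices

In this section we prove (3) and show that its indices cannot be improved. We begin with an example in which $k=p=2$ and $P_c=1$. For $0<\varepsilon<\tau<1/g$, let

$$A=\left[\begin{array}{ccc}1&0&\tau\\0&\varepsilon&0\\\hline1&0&-\tau\\0&\varepsilon&0\end{array}\right].$$

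In each block, $\{1,2\}$ is the only admissible choice, and it is also the choice of QRCP. Thus $S=\{1,2\}$. The columns of $A$ are orthogonal, so

$$\frac{\sigma_2(A)}{\sigma_2(R_{11})}=\frac{\|R_{22}\|}{\sigma_3(A)}=\frac\tau\varepsilon,$$

which is unbounded. Each block expresses the third column through the first one, but the two blocks use different coefficients.

This contradicts Theorem 4 and inequality (5) of [5]. The proof of that theorem cuts an orthogonal matrix into row blocks $\tilde Q_\ell$. When substituting into its equation (12), it replaces $\tilde Q_\ell^T\tilde Q_\ell$ by the identity, whereas only the sum of these matrices is the identity.

### 3.1 Bounds for every reduction tree

The induction of [10] remains valid inside each block row, and this gives the following.

**Theorem 2.** *Every admissible tournament on a tree of depth $D$ satisfies (3) for $1\le i\le k$, with*

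$$\Phi=g\sqrt{2np}\,(\sqrt2\,kf)^D.$$

*Proof.* Let $H_v=C_vC_v^*+s_v^2\mathcal I$. By (4) and (5), each candidate column $b=A[I(v),j]$ satisfies $bb^*\preceq g^2H_v$. Let $u$ be a child of $v$. Summing over $j\in S_u$ and restricting to the rows $I(u)$ gives $C_uC_u^*\preceq kg^2H_v[I(u),I(u)]$. By Lemma 1, the same bound holds for $s_u^2\mathcal I$. Hence

$$H_u\preceq2kg^2H_v[I(u),I(u)].$$

We apply this along the path from each leaf of block row $a$ to the root, and sum over the $n$ columns. With $A_a=A[I_a,:]$, we obtain

$$A_aA_a^*\preceq ng^2(2kg^2)^D\left(A[I_a,S]A[I_a,S]^*+s^2\mathcal I\right).$$

For $i\le k$, both $\sigma_i(A[I_a,S])$ and $s$ are at most $\sigma_i(C)$. Therefore $\sigma_i^2(A_a)\le\Phi^2\sigma_i^2(C)/p$. Weyl's inequality for $A^*A=\sum_aA_a^*A_a$ now gives

$$\sigma^2_{p(i-1)+1}(A)\le\sum_{a=1}^p\sigma_i^2(A_a)\le\Phi^2\sigma_i^2(C).$$

For the second bound we may assume $R_{22}\neq0$. Choose unit vectors $x_1,y_1$, with $x_1$ supported on $S$, such that $Ax_1=\|C\|y_1$. Choose unit vectors $x_2,y_2$ such that $C^*y_2=0$ and $A^*y_2=\|R_{22}\|x_2$. Then $x_1\perp x_2$ and $y_1\perp y_2$. The matrix $[y_1\ y_2]^*A[x_1\ x_2]$ is triangular with determinant $\|C\|\,\|R_{22}\|$. It follows that

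$$\|C\|\,\|R_{22}\|\le\sigma_1(A)\sigma_2(A)\le\Phi\|C\|\sigma_2(A).\qquad\square$$

For $D=\log_2(P_rP_c)$, the factor $(\sqrt2kf)^D$ is the one that appears in [5]. The difference lies in the indices.

### 3.2 A lower bound for every nomination rule

In a *nomination algorithm of width $b$*, each processor names at most $b$ of its columns, using only its own block and shared random bits. The set $S$ is then chosen among the named columns by any procedure, which may read all of $A$. QRTP is such an algorithm with $b=k$, for any tree and any local rule.

**Theorem 3.** *Let $p\ge2$, $2\le i\le k$, and $N=\lfloor|J_1|/k\rfloor>p^2b$. Fix a nomination algorithm of width $b$ and a number $\Gamma>0$. For each of the inequalities*

$$\sigma_{p(i-1)}(A)>\Gamma\sigma_i(R_{11}),\qquad\|R_{22}\|>\Gamma\sigma_3(A),$$

*there is a matrix $A$ on which it holds with probability at least $1-p^2b/N$.*

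*Proof.* Let $2\le q\le p$. Draw $\xi\in\{\pm1\}^N$ uniformly. Independently, draw distinct indices $z_2,\dots,z_q\in\{1,\dots,N\}$ uniformly. Form the $p\times N$ matrix $K$ by taking every row equal to $\xi$ and then negating the entries $(a,z_a)$ for $2\le a\le q$. This matrix has rank $q$, and its singular values do not depend on the draw.

For $0<\varepsilon<1$, let $M=\operatorname{diag}(\mathcal I_{i-1},\varepsilon\mathcal I_{k-i+1})$. Let block $(a,1)$ of $A$ be $K[a,:]\otimes M$, padded with zeros, and let the other blocks be zero. The nonzero part of $A$ is $K\otimes M$, whose columns form $N$ groups of size $k$.

Conditionally on $z_2,\dots,z_q$, each single row of $K$ is uniform. The columns named by any one processor are therefore independent of these indices. By a union bound, the probability that a column of one of the groups $z_2,\dots,z_q$ is named is at most $pb(q-1)/N$. By averaging, we can fix $K$ so that this bound holds over the random bits alone.

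Suppose that no such column is named. Up to padding, every column of $C$ is then zero or of the form $\pm\mathbf1\otimes Me_t$, where $\mathbf1$ is the vector of ones and $e_t$ is a coordinate vector.

*Case 1: $q=p$.* The matrix $C$ is within $\sqrt{pk}\,\varepsilon$ of a matrix of rank at most $i-1$. Thus $\sigma_i(C)\le\sqrt{pk}\,\varepsilon$, while $\sigma_{p(i-1)}(A)\ge\sigma_p(K)>0$.

*Case 2: $q=2$ and $i=2$.* Here $\sigma_3(A)\le\varepsilon\|K\|$. The first column of group $z_2$ is $\pm(\mathbf1-2e_2)\otimes e_1$. Its distance to $\mathbf1\otimes\mathbb R^k$ is $2\sqrt{1-1/p}$, so $\|R_{22}\|\ge1$.

Taking $\varepsilon$ small proves the first inequality in case 1 and the second in case 2. □

The best singular value that bounds the error of $k$ columns selected in this way is thus $\sigma_2(A)$, as for a single column.

## 4 Rank revealing trees for positive semidefinite matrices

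In this section $A$ is symmetric positive semidefinite, so its rows and columns have the same index set. We say that a tree *covers the diagonal* if every node satisfies

$$J(v)\subseteq I(v)\quad\text{or}\quad J(v)\cap I(v)=\emptyset.\tag{6}$$

Consider for example a $2\times2$ grid with $I_a=J_a$. The row-first tree covers the diagonal. The column-first tree does not, because of its node $I_1\times(J_1\cup J_2)$.

### 4.1 Trees that cover the diagonal

The proof follows the tournament on a square root of $A$. It uses a regularized Gram matrix, as in the analysis of ridge leverage scores [1].

**Theorem 4.** *Let $A\succeq0$ have order $n$ and rank at least $k$. Every admissible tournament on a tree of depth $D$ that covers the diagonal satisfies (2), with*

$$\Psi=4ng^2(3kg^2)^D.$$

*Proof.* Write $A=X^*X$. Let $X_j$ denote a column of $X$ and $X_U$ a set of its columns. For every node, define

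$$G_v=X_{S_v}X_{S_v}^*+s_v\mathcal I.$$

Consider a node with $J(v)\subseteq I(v)$ and a candidate $j\notin S_v$, with $x$ and $e$ as in (5). Let $z\in\mathbb R^n$ equal $1$ at $j$, $-x$ on $S_v$, and zero elsewhere. The restriction of $Az$ to $I(v)$ is $s_ve$. Since $z$ is supported in $I(v)$,

$$\|Xz\|^2=z^*Az\le s_v\|z\|\|e\|\le\frac{s_v}2\left(1+\|x\|^2+\|e\|^2\right)\le s_vg^2.$$

We have $X_j=X_{S_v}x+Xz$, so (4) gives

$$X_jX_j^*\preceq2g^2G_v.\tag{7}$$

This also holds for $j\in S_v$. For a child $u$ of $v$, we sum (7) over $S_u$ and use Lemma 1 to obtain

$$G_u\preceq2kg^2G_v+\sqrt k\,g\,s_v\mathcal I\preceq3kg^2G_v.\tag{8}$$

Now fix any index $j$. The leaf that contains the entry $(j,j)$ meets the diagonal, and so do its ancestors. By (6), inequalities (7) and (8) apply along this whole path. With $G=X_SX_S^*+s\mathcal I$ and $L=2g^2(3kg^2)^D$, we get

$$X_jX_j^*\preceq LG\qquad(1\le j\le n).$$

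If $s$ were zero, $X_S$ would span the range of $X$ and so have rank $k$. Then $A[S,S]$ would be nonsingular, which contradicts $s=0$. Hence $s>0$, $G$ is invertible, and $X_j^*G^{-1}X_j\le L$ for all $j$.

We return to $A$ by writing

$$A[:,j]=X^*GG^{-1}X_j=Cx'+se',\qquad x'=X_S^*G^{-1}X_j,\quad e'=X^*G^{-1}X_j.$$

Since $X_SX_S^*\preceq G$, we have $\|x'\|^2\le L$. By Cauchy–Schwarz, every entry of $e'$ has modulus at most $L$. Put $x=x'+sC^+e'$ and $e=e'-CC^+e'$. Then $A[:,j]=Cx+se$ and $C^*e=0$. As $\|sC^+e'\|\le\|CC^+e'\|$,

$$(\|x\|^2+\|e\|^2)^{1/2}\le\|x'\|+\|e'\|\le2\sqrt nL.$$

Theorem 1 gives (2) with the constant $\sqrt{1+4nL^2(n-k)}\le2nL$. □

### 4.2 Trees that do not cover the diagonal

A single node that violates (6) is enough to lose both inequalities in (2).

**Theorem 5.** *Let $k\ge2$, and assume that every nonempty set $I_a\cap J_b$ has at least $k$ elements. Suppose that the tree does not cover the diagonal. Then for every $\Gamma>0$ there is a matrix $A\succeq0$ of rank $2k$ on which every admissible tournament gives*

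$$\sigma_2(A)>\Gamma\sigma_2(R_{11})\quad\text{and}\quad\|R_{22}\|>\Gamma\sigma_3(A).$$

*Proof.* Let $w$ be a node that violates (6). After renumbering the row blocks, we have $I_1\subseteq I(w)$ and $I_2\cap I(w)=\emptyset$, and both $I_1$ and $I_2$ meet $J(w)$. Choose sets $U_a\subseteq I_a$ of size $k$ for $1\le a\le p$. By the assumption on the intersections, we can take each of $U_1$ and $U_2$ inside a single column block contained in $J(w)$.

Let $0<\varepsilon<1$, $\tau=1/(2g)$ and $\eta=\varepsilon/(2\sqrt kg)$. Define $y_1=(1,1)$ and $y_2=(\tau,0)$. For $a\ge3$, let $y_a=\eta y_1$ if $I_a\subseteq I(w)$, and $y_a=\eta y_2$ otherwise. Let $K$ be the Gram matrix of these vectors and let $M=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ have order $k$. Set

$$A[U_a,U_{a'}]=K_{aa'}M,$$

with all other entries zero. Then $A$ is positive semidefinite of rank $2k$. For every $a$ we have $K_{a1}>0$ and $|K_{aa'}|\le\eta K_{a1}$ for $a'\ge3$. Moreover,

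$$\frac{K_{a2}}{K_{a1}}=\begin{cases}\tau/2&\text{if }I_a\subseteq I(w),\\\tau&\text{otherwise.}\end{cases}\tag{9}$$

We prove by induction from the leaves that $S_v=U_1$ whenever $U_1\subseteq J(v)$.

All columns of $U_1$ are candidates of such a node, either because it is a leaf or by the induction hypothesis. Let $h=(K_{a1})_{I_a\subseteq I(v)}$. Apart from zero rows, $A[I(v),U_1]$ equals $h\otimes M$. Lemma 1 therefore gives

$$s_v\ge\frac{\varepsilon\|h\|}{\sqrt kg}=2\eta\|h\|.$$

Every column of $C_v$ has norm at least $s_v$. On the rows $I(v)$, the columns outside $U_1\cup U_2$ have norm at most $\eta\|h\|$. Hence $S_v\subseteq U_1\cup U_2$, and it remains to exclude $U_2$.

*Case 1: $v$ is not a proper ancestor of $w$.* The rectangles $v$ and $w$ share a column and are nested or disjoint. So $I(v)$ is contained in $I(w)$ or is disjoint from it. By (9), $A[I(v),U_2]=cA[I(v),U_1]$ with $0<c\le\tau$. If a column of $U_2$ were a winner, the corresponding column of $U_1$ would have $\|x\|=1/c>g$ in (5). This is not admissible.

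*Case 2: $v$ is a proper ancestor of $w$.* For each child $u$ of $v$, the set $J(u)$ either contains $J(w)$ or is disjoint from it. In the first situation $S_u=U_1$ by induction, and in the second $J(u)$ avoids $U_2$. Thus no column of $U_2$ is a candidate.

We conclude that $S=U_1$. Let $h=K[:,1]$. As $\varepsilon\to0$,

$$\sigma_2(R_{11})=\varepsilon\|h\|=O(\varepsilon),\qquad\sigma_3(A)\le\varepsilon\|K\|=O(\varepsilon).$$

The nonzero part of $A-CC^+A$ is $(K-hh^+K)\otimes M$. Hence both $\|R_{22}\|$ and $\sigma_2(A)$ are at least $\sigma_2(K)$. Finally, $\sigma_2(K)$ is at least the smallest eigenvalue of $\begin{bmatrix}2&\tau\\\tau&\tau^2\end{bmatrix}$, which is positive and independent of $\varepsilon$. □

### 4.3 Row-first and column-first strategies

**Corollary 1.** *Let $k\ge2$, let $n$ be a multiple of $kP_rP_c$, and partition the rows and the columns into $P_r$ and $P_c$ equal consecutive intervals, respectively. On positive semidefinite matrices of rank at least $k$, admissible row-first tournaments are rank revealing if and only if $P_r$ divides $P_c$. Admissible column-first tournaments are rank revealing if and only if $P_r=1$.*

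*Proof.* The size of every intersection $I_a\cap J_b$ is a multiple of $k$, so Theorems 4 and 5 apply. In a row-first tree, each node has a single column block or has all the rows. Condition (6) then says that each $J_b$ lies inside one $I_a$, which means that $P_r$ divides $P_c$. A column-first tree has the node $I_1\times\{1,\dots,n\}$, which violates (6) if $P_r\ge2$. If $P_r=1$, every node satisfies (6). □

Corollary 1 of [5] prefers the row-first strategy by comparing two bounds that rest on Theorem 4 of [5]. The corollary above justifies this preference for semidefinite matrices when $P_r$ divides $P_c$.

## 5 Tournament pivoting for Fourier matrices

In this section we show that the failure also occurs on a classical family of matrices, all of whose entries have the same modulus.

### 5.1 The oversampling threshold

Fix $p\ge2$ and $0<\alpha<\pi/p$, and let $\Omega=\{e^{\mathrm i\theta}:|\theta|\le\alpha\}$. We let $k\to\infty$ and take integers $N=N(k)$ with $N/k^2\to\infty$ and $\log N=o(k)$. Let $Z$ be the set of $N$th roots of unity in $\Omega$, and let

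$$A=N^{-1/2}\,(z^t)_{0\le t<pk,\ z\in Z}.$$

This is a contiguous submatrix of the unitary Fourier matrix, so $\|A\|\le1$. We cut it into $p$ blocks of $k$ consecutive rows, with $P_c=1$.

All leaves use the same deterministic rule, in exact arithmetic. We assume that the rule is QRCP or is admissible with a fixed $f$. We also assume that its output does not change when the columns are multiplied by scalars of modulus one. QRCP and the maximum volume rule qualify if ties are broken by index.

Block $a$ equals block 1 multiplied on the right by $\operatorname{diag}(z^{(a-1)k})$. All leaves therefore select the same set $S\subseteq Z$, and this set is the output for every tree.

Let $\lambda$ be the uniform probability measure on the unit circle, and let $\mu$ be the equilibrium measure of $\Omega$. It is the law of $e^{\mathrm i\theta}$ when $\sin(\theta/2)=\sin(\alpha/2)\sin t$ and $t$ is uniform on $[-\pi/2,\pi/2]$. Its density with respect to $\lambda$ is

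$$\varphi(\theta)=\frac{\cos(\theta/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(\theta/2)}},$$

which increases with $|\theta|$. We define

$$\rho=p\lambda(\Omega)=\frac{p\alpha}\pi<1,\qquad\rho_*=\int_\Omega\min(p,\varphi)\,d\lambda\le\rho.$$

**Theorem 6.** *In this setting, fix $x\in(0,1]$ and let $i=\lceil xk\rceil$. The following hold as $k\to\infty$, with $c>0$ independent of $k$.*

*(a) If $x<\rho$, then $\sigma_i(A)\to1$. If $x>\rho$, then $\sigma_i(A)\le e^{-ck}$.*

*(b) If $x<\rho_*$, then $\sigma_i(R_{11})\ge e^{-o(k)}$. If $x>\rho_*$, then $\sigma_i(R_{11})\le e^{-ck}$.*

*(c) If $p\sin(\alpha/2)\ge4/3$, then $\|R_{22}\|\to1$.*

Part (a) says that the numerical rank of $A$ is $(\rho+o(1))k$. Results of this kind are classical [11, 19], and we prove it only for completeness.

We have $\rho_*=\rho$ if and only if $\varphi(0)\ge p$, that is,

$$\frac1\rho\ge\frac{\pi}{2p\arcsin(1/p)}.\tag{10}$$

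By (b), condition (10) is necessary and sufficient for all but $o(k)$ of the dominant singular values to be revealed up to subexponential factors. Its right side is $3/2$ for $p=2$ and increases to $\pi/2$. The limit is the familiar ratio between the resolution of equispaced grids and that of Chebyshev grids [14].

Since $p\sin(\alpha/2)\ge2\sin(\pi\rho/4)$, part (c) applies for every $p\ge2$ when $0.93\le\rho<1$. The error is then asymptotically that of approximating $A$ by zero, while $\sigma_{k+1}(A)\le e^{-ck}$.

### 5.2 Distribution of the selected columns

For a finite set $T$ on the circle, let $V(T)$ be the modulus of its Vandermonde determinant. We write $T\to\nu$ if $k^{-1}\sum_{z\in T}\delta_z$ converges weakly to $\nu$. With the nonnegative kernel $\ell(z,z')=\log(2/|z-z'|)$, define

$$\mathcal E(\nu,\nu')=\iint\ell\,d\nu\,d\nu',\qquad\mathcal E_k(T,T')=k^{-2}\sum_{z\in T,\ z'\in T',\ z\ne z'}\ell(z,z').$$

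We use three standard facts of potential theory [17].

- **(P1)** The measure $\mu$ is the unique minimizer of $\mathcal E(\nu,\nu)$ among probability measures on $\Omega$. The minimum of $\mathcal E_k(T,T)$ over $k$-point subsets of $\Omega$, attained at the Fekete points, tends to $\mathcal E(\mu,\mu)<\infty$.
- **(P2)** If $T\to\nu$ and $T'\to\nu'$, then $\liminf\mathcal E_k(T,T')\ge\mathcal E(\nu,\nu')$.
- **(P3)** If $T\to\nu$ and $F$ is compact, then
$$\limsup\ \max_{z\in F}\frac1k\sum_{u\in T}\log|z-u|\le\max_{z\in F}\int\log|z-u|\,d\nu(u).$$

For QRCP, the next lemma and its argument are essentially Theorem 1 of [6].

**Lemma 2.** *We have $\mathcal E_k(S,S)\to\mathcal E(\mu,\mu)$ and $S\to\mu$.*

*Proof.* Let $T\subseteq Z$ have $k$ elements. For QRCP, $V(T)\le k!\,V(S)$ by [9]. For an admissible rule, Lemma 1 shows that the selected square submatrix of a block is invertible. Then $e=0$ in (5), and Hadamard's inequality gives $V(T)\le g^kV(S)$.

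By Pommerenke's inequality [16], polynomials of degree less than $k$ satisfy $\max_\Omega|q'|\le c_\alpha k^2\max_\Omega|q|$. As $N/k^2\to\infty$, they satisfy $\max_\Omega|q|\le2\max_Z|q|$ for large $k$. We can therefore move the Fekete points of $\Omega$ onto $Z$ one at a time, losing at most a factor $2$ in $V$ at each move.

So $\log V(S)$ is within $O(k\log k)$ of its maximum over $\Omega$, and (P1) gives the first claim. By (P2) and the uniqueness in (P1), every weak limit is $\mu$. □

We identify $y\in\mathbb C^{pk}$ with the polynomial $q(z)=\sum_t\bar y_tz^t$, so that

$$y^*A=N^{-1/2}(q(z))_{z\in Z}.$$

Let $\|q\|$ be the Euclidean norm of the coefficients. Then $\|q\|^2=\int|q|^2d\lambda$. This is also the mean of $|q|^2$ over the roots of unity of any order larger than $\deg q$.

**Lemma 3.** *Let $B$ be a closed arc and let $\delta>0$. There is $c>0$ such that, for large $k$, the inequality $\max_B|q|\le e^{-ck}\|q\|$ holds on a subspace of $\mathbb C^{pk}$ of codimension at most $(p\lambda(B)+\delta)k$.*

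*Proof.* We use the standard oversampled interpolation formula. For a small $\gamma>0$, let $d=\lceil\gamma k\rceil$, $N'=pk+2d$, and

$$\Lambda(e^{\mathrm i\theta})=\cos^{2d}(\theta/2)\sum_{t=-d}^{pk-1+d}e^{\mathrm it\theta}.$$

The Fourier coefficients of $\Lambda$ equal $1$ on $[0,pk-1]$ and vanish outside $[-2d,pk-1+2d]$. Hence, for $\deg q<pk$,

$$q(z)=\frac1{N'}\sum_{\zeta^{N'}=1}q(\zeta)\Lambda(z/\zeta).$$

We require $q(\zeta)=0$ for the roots $\zeta$ within angle $\gamma$ of $B$. These are at most $N'(\lambda(B)+\gamma/\pi)+1$ conditions, which is at most $(p\lambda(B)+\delta)k$ if $\gamma$ is small and $k$ is large. For $z\in B$, the remaining terms give $|q(z)|\le N'\cos^{2d}(\gamma/2)\|q\|$. □

### 5.3 Proof of Theorem 6

The trace estimate in (a) and the dimension count in (b) follow the method of Landau [15].

**Part (a).** For $x>\rho$, apply Lemma 3 with $B=\Omega$ and the Courant–Fischer theorem, noting that $\|y^*A\|\le\max_\Omega|q|$.

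For $x<\rho$, observe that $H=AA^*$ is a leading principal block of a circulant orthogonal projector of order $N$. The entries of this projector are $c_t=N^{-1}\sum_{z\in Z}z^t$, and $|c_t|\le1/(2|t|)$ for $0<|t|\le N/2$. The trace of $H-H^2$ is the squared Frobenius norm of the off-diagonal block, so

$$\operatorname{tr}(H-H^2)\le\sum_{t\ne0}\frac{\min(|t|,pk)}{4t^2}=O(\log k).$$

For a fixed $\delta>0$, the eigenvalues of $H$ below $1-\delta$ thus sum to $O(\log k)$. Since $\operatorname{tr}H=(\rho+o(1))k$, at least $(\rho-o(1))k$ eigenvalues lie in $[1-\delta,1]$.

**Part (b), $x>\rho_*$.** Let $B_0$ be the central subarc of $\Omega$ on which $\varphi\le p$, with $B_0=\{1\}$ if there is none. Then $\rho_*=\mu(B_0)+p\lambda(\Omega\setminus B_0)$.

We require $q$ to vanish on $S\cap B_0$, which gives $(\mu(B_0)+o(1))k$ conditions by Lemma 2. We apply Lemma 3 to the closures of the two remaining arcs of $\Omega$. This leaves a subspace of codimension at most $(\rho_*+2\delta+o(1))k$ on which $\|y^*C\|\le e^{-ck}\|y\|$. Taking $2\delta<x-\rho_*$ proves the claim.

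**Part (b), $x<\rho_*$.** We complete a subset of $S$ to an asymptotically uniform set of $pk$ points.

Let $\nu$ be the measure on $\Omega$ with density $\min(p,\varphi)$. Since $\nu\le\mu$, there are subsets $S'\subseteq S$ with $S'\to\nu$. To obtain them, keep a fraction $\nu(B)/\mu(B)$ of the points in each arc $B$ of a slowly refined partition of $\Omega$. Then $S''=S\setminus S'$ tends to $\mu-\nu$, and

$$\mathcal E_k(S,S)=\mathcal E_k(S',S')+2\mathcal E_k(S',S'')+\mathcal E_k(S'',S'').$$

By (P2), the lower limit of each term is at least the corresponding energy of the limit measures. By Lemma 2, the sum tends to the sum of these energies. Consequently $\mathcal E_k(S',S')\to\mathcal E(\nu,\nu)$.

Form $W$ by adding to $S'$ a further $pk-|S'|$ independent random points, with law proportional to $\nu'=p\lambda-\nu$. This measure is nonnegative and has a bounded density, so its potential is continuous. The expectation of $\mathcal E_k(W,W)$ therefore tends to

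$$\mathcal E(\nu,\nu)+2\mathcal E(\nu,\nu')+\mathcal E(\nu',\nu')=\mathcal E(p\lambda,p\lambda)=p^2\log2.$$

Fix an outcome with distinct points whose energy is at most the expectation. Then

$$2\log V(W)=pk(pk-1)\log2-k^2\mathcal E_k(W,W)\ge-o(k^2).$$

The singular values of the square Vandermonde matrix of $W$ are at most $pk$, and their product is $V(W)$. For a fixed $\delta>0$, the $\lceil\delta k\rceil$th smallest is therefore at least $e^{-o(k)}$.

By interlacing, the same holds after deleting the columns outside $S'$. Since $N^{-1/2}=e^{-o(k)}$, the matrix $A[:,S']$ has at least $(\rho_*-\delta-o(1))k$ singular values above $e^{-o(k)}$, and so does $C$. We conclude by taking $\delta<\rho_*-x$.

**Part (c).** A vector $y$ is orthogonal to the range of $C$ exactly when $q$ vanishes on $S$. We construct such a polynomial, of degree less than $pk$, with almost all its mass on $Z$. We start from

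$$\omega(z)=\prod_{u\in S}(z^p-u^p),\qquad U(z)=\int\log|z^p-u^p|\,d\mu(u).$$

Both functions are invariant under rotation by $2\pi/p$. The zero set of $\omega$ tends to the sum of the $p$ rotations of $\mu$, and $U(z)$ is the integral of $\log|z-u|$ against this sum.

*Step 1: $U(e^{\mathrm i\theta})<U(1)$ for $\alpha\le|\theta|\le\pi/p$.* By the symmetry of $\mu$,

$$U(e^{\mathrm i\theta})=\frac12\int\log\big(2|\cos p\theta-\cos p\psi|\big)\,d\mu(e^{\mathrm i\psi}).$$

The value $U(1)$ is finite. In the stated range we have $-1\le\cos p\theta\le\cos p\psi$, so

$$U(1)-U(e^{\mathrm i\theta})\ge\frac12\int\log\frac{1-\cos p\psi}{1+\cos p\psi}\,d\mu=\int\log\tan\frac{p|\psi|}2\,d\mu.$$

In the parametrization of $\mu$ by $t$,

$$\frac\pi2>\frac{p|\psi|}2\ge p\sin(\alpha/2)|\sin t|\ge\frac43|\sin t|.$$

The Taylor coefficients of $\log(\tan r/r)$ are nonnegative. Thus, for $0<r<\pi/2$,

$$\log\tan r\ge\log r+\frac{r^2}3+\frac{7r^4}{90}+\frac{62r^6}{2835}.$$

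The means of $\log|\sin t|$, $\sin^2t$, $\sin^4t$ and $\sin^6t$ are $-\log2$, $1/2$, $3/8$ and $5/16$. Hence

$$U(1)-U(e^{\mathrm i\theta})\ge\log\frac23+\frac16\Big(\frac43\Big)^2+\frac7{240}\Big(\frac43\Big)^4+\frac{31}{4536}\Big(\frac43\Big)^6>0.02.$$

*Step 2: $\omega$ is concentrated on $p$ arcs.* For $0<\beta<\alpha$, let $E_0=\{e^{\mathrm i\theta}:|\theta|\le\beta\}$. Let $E$ be the union of its $p$ rotations, and let $F$ be the closure of the rest of the circle. The function $U$ is upper semicontinuous, so by step 1 we can choose $\beta$ such that $\max_FU<U(1)$.

For $0<r<1$ and $|u|=1$ we have $|r^p-u^p|\ge r^{p/2}|1-u^p|$. Therefore

$$k^{-1}\log|\omega(r)|\to U(r)\ge U(1)+\tfrac p2\log r.$$

Since $|\omega(r)|\le\sqrt{pk+1}\,\|\omega\|$ and $r$ is arbitrary, $\|\omega\|\ge e^{k(U(1)-o(1))}$.

Let $\tilde\omega$ be $\omega$ itself, or the monic polynomial obtained by deleting a fixed number of its zeros. The deletion does not change the limit of the zero set, so (P3) gives

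$$\max_F|\tilde\omega|=o(\|\omega\|).\tag{11}$$

By rotation invariance, it follows that $\int_{E_0}|\omega|^2d\lambda=(1/p-o(1))\|\omega\|^2$.

*Step 3: removing the other arcs.* Fix $0<\eta<1/4$. The point $u_0=e^{\mathrm i(\alpha+2\pi/p)}$ is not in $E$, and $E$ is a union of disjoint arcs with connected complement in $\mathbb C$. Let $\chi$ equal $1$ on $E_0$ and $0$ on $E\setminus E_0$. We apply Runge's theorem, with a single pole at $u_0$, to $(z-u_0)\chi(z)$, and divide by $z-u_0$. This gives an integer $d$ and a polynomial $h$ of degree less than $d$, both independent of $k$, such that

$$\left|h(z)(z-u_0)^{-d}-\chi(z)\right|\le\eta\qquad(z\in E).$$

Since $e^{\mathrm i\alpha}$ is in the support of $\mu$, the set $e^{2\pi\mathrm i/p}S$ contains distinct points $u_1,\dots,u_d$ that tend to $u_0$. They are zeros of $\omega$ and lie outside $\Omega$. Thus

$$q(z)=\frac{\omega(z)h(z)}{(z-u_1)\cdots(z-u_d)}$$

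is a polynomial of degree less than $pk$ that vanishes on $S$.

For large $k$ we have $|q-\chi\omega|\le2\eta|\omega|$ on $E$. By (11), $\max_F|q|=o(\|\omega\|)$. The $N$th roots of unity outside $Z$ lie in $F\cup(E\setminus E_0)$, so

$$\|q\|^2-\|y^*A\|^2=\frac1N\sum_{z^N=1,\ z\notin Z}|q(z)|^2\le(4\eta^2+o(1))\|\omega\|^2.$$

On the other hand,

$$\|q\|^2\ge\int_{E_0}|q|^2d\lambda\ge(1-2\eta)^2(1/p-o(1))\|\omega\|^2.$$

Combining the two estimates,

$$1\ge\|R_{22}\|^2\ge\frac{\|y^*A\|^2}{\|y\|^2}\ge1-\frac{4p\eta^2}{(1-2\eta)^2}-o(1).$$

As $\eta$ is arbitrary, $\|R_{22}\|\to1$. □

## 6 Conclusion

On general matrices, admissible QRTP satisfies the bounds (3) in place of (2). For $k,P_r\ge2$ and wide blocks, no rule for nominating columns improves their indices. On positive semidefinite matrices, the full rank revealing property holds for the trees that cover the diagonal, and under the assumptions of Theorem 5 it holds for no others. On the Fourier submatrices of section 5, the row partition forces the oversampling factor (10).

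We do not claim that the constants in Theorems 2 and 4, or the value $4/3$ in Theorem 6(c), are optimal. Theorem 6 assumes exact arithmetic, and rounding can change the pivots because the blocks are exponentially ill conditioned. The behavior in floating point and the threshold for blocks with more than $k$ rows remain open.
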